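Claude

*Autonomous unpublished manuscript*

CYBERNETICS AND CONTROL THEORY

# ON THE NUMBER OF REACHABLE SETS THAT DETERMINE ALL THE OTHERS

For linear discrete processes in $\mathbb R^n$ with a nonsingular matrix and a compact convex control set, we ask how many of the successive reachable sets from a given initial state determine all the later ones. The answer is exactly $2n$ for processes with at most three inputs, and exactly $\max\{2n,\,9\lfloor n/4\rfloor+1\}$ for processes with at most four. For any number of inputs it lies between $2n$ and $cn$, where $c$ is an absolute constant that we do not determine. The proofs turn the question into one about the successive conjugates of a single matrix, which are shown to generate a compact group.

The processes and their reachable sets are those of A. I. Propoi ⁽¹⁾. The closest earlier work is that of Shafa, Dong and Ornik ⁽²⁾, which concerns one input. They recover a generic process from $n+1$ reachable sets when the control interval is not symmetric about zero. For a symmetric interval and $n=2$, they show that the whole sequence determines a generic process up to sign. The classical model for our question is the fact that $2n$ Markov parameters of a linear system of order $n$ determine the rest ⁽³⁾.

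Let the state $x(k)\in X=\mathbb R^n$ obey

$$x(k+1)=Ax(k)+\varphi(u(k)),\qquad u(k)\in U, \tag{1}$$

where $A$ is nonsingular and $\varphi(U)$ is nonempty, compact and convex. We call $\dim\varphi(U)$ the number of inputs. Let $R_k$ be the set of states reachable from $x(0)$ in exactly $k$ steps.

In ⁽¹⁾ a convex function of the terminal state is minimized over $R_N$, and this is repeated for one horizon $N$ after another. Two processes have equal optimal values for every convex criterion at horizon $N$ precisely when their sets $R_N$ coincide. It is natural to ask when further horizons cease to give new information.

**Problem 1.** Find the least $M=M(n,r)$ with the following property. If two processes (1) in $\mathbb R^n$, with the same initial state and at most $r$ inputs, have the same sets $R_1,\dots,R_M$, then they have the same $R_k$ for every $k$.

A reachable set does not record which control leads to which state, and $\varphi(U)$ ranges over an infinite-dimensional family. So even the finiteness of $M$ requires proof.

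**Theorem 1.** *For every $n\ge1$,*

$$M(n,1)=M(n,2)=M(n,3)=2n,\qquad M(n,4)=\max\{2n,\ 9\lfloor n/4\rfloor+1\}.$$

**Theorem 2.** *For any number of inputs, $M=2n$ suffices in Problem 1 if the first process satisfies one of the following conditions:*

1. *No four eigenvalues of $A$, counted with multiplicity, have the same modulus.*
2. *The set $\varphi(U)$ is an ellipsoid, of any dimension.*
3. *The affine hull of $\varphi(U)$, with origin at the centroid, is a sum of subspaces of dimension at most three that are invariant under all affine symmetries of $\varphi(U)$.*

Condition 3 holds, for instance, if $\varphi(U)$ has no symmetry other than a possible central one.

**Theorem 3.** *There is an absolute constant $c$ such that $2n\le M(n,r)\le cn$ for all $n,r\ge1$.*

We begin with a reduction. Let the two processes have matrices $A$, $\tilde A$ and the same $R_1$. The set $V=R_1-x(0)$ is a translate of $\varphi(U)$, and

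$$R_k=x(0)+V+AV+\dots+A^{k-1}V. \tag{2}$$

As in ⁽²⁾, convex summands can be cancelled. Hence $R_1,\dots,R_{m+1}$ coincide for the two processes if and only if $\tilde A^jV=A^jV$ for $j\le m$. Put

$$g=A^{-1}\tilde A,\qquad \alpha(h)=A^{-1}hA,\qquad g_j=\alpha^j(g).$$

By induction, the last condition is equivalent to

$$g_jV=V\qquad(j=0,1,\dots,m-1). \tag{3}$$

Every triple $(A,g,V)$ with $A$, $g$ nonsingular and $V$ nonempty, compact and convex arises in this way, with $x(0)=0$. Thus $M-1$ is the least $m$ for which (3) forces $g_jV=V$ for all $j\ge0$.

In proving upper bounds we have $m\ge n$, and we make two normalizations. If $z$ is the centroid of $V$, then $g$ fixes $z,Az,\dots,A^{n-1}z$. By the Cayley–Hamilton theorem every $g_j$ fixes $z$, so we may replace $V$ by $V-z$. The linear span $W$ of $V$ then has dimension $\dim\varphi(U)$, which we may suppose positive. Next, $W+AW+\dots+A^{n-1}W$ is invariant under $A$ and $g$. Our bounds are nondecreasing in $n$, and our hypotheses pass to this subspace, so we may suppose that it is $X$.

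We shall need an auxiliary problem. Throughout, "generated" means generated as a closed subgroup.

**Problem 2.** Let $\alpha$ be an automorphism of a compact Lie group $\Gamma$, and let $G_1$ be a closed subgroup whose images $\alpha^i(G_1)$, $i\ge0$, generate $\Gamma$. Put $G_0=\{I\}$, and let $G_j$ be generated by $G_1,\alpha(G_1),\dots,\alpha^{j-1}(G_1)$. Estimate the least $\tau=\tau(\Gamma)$ with $G_\tau=\Gamma$.

We call $(G_j)$ an *$\alpha$-chain*. It is *orthogonal* if $\Gamma\subset O(n)$ and $\alpha$ is conjugation by an orthogonal matrix. The image of a chain under a homomorphism with $\alpha$-invariant kernel is a chain, and $(G_{Kj})_{j\ge0}$ is an $\alpha^K$-chain.

The group $G_{j+1}$ contains $G_1$ and $\alpha(G_j)$. Therefore a chain increases strictly until it reaches $\Gamma$. In an orthogonal chain the linear spans of the $G_j$ likewise increase strictly until they reach the span of $\Gamma$.

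For a finite group $H$, let $\ell(H)$ be the greatest number of strict inclusions in an increasing sequence of subgroups. It is additive in extensions and is at most the number of prime factors of $|H|$, which we always count with multiplicity. For finite $\Gamma$ we have $\tau\le\ell(\Gamma)$.

**Lemma 1.** *Let $G_0\subset\dots\subset G_t$ be compact groups of real $n\times n$ matrices with strictly increasing linear spans. If $\mathbb C^n$ splits under $G_t$ into $s$ irreducible summands, then $t\le2n-1-s$. In particular, in an orthogonal chain $G_{2n-2}$ has the same span as $\Gamma$.*

**Proof.** For a compact group $G$, let $s(G)$ be the number of irreducible summands of $\mathbb C^n$ and $\nu(G)$ the number of inequivalent ones. Put $\theta=2s-\nu$, so that $s\le\theta\le2n-1$.

Let the inequivalent summands $X_1,\dots,X_\nu$ of $G$ split under a closed subgroup $H$ into $q_1,\dots,q_\nu$ parts, and put $e=\sum(q_i-1)$. Then $s(H)-s(G)\ge e$ and $\nu(H)-\nu(G)\le e$. So $\theta(H)\ge\theta(G)$, with equality only if the $X_i$ remain irreducible and inequivalent under $H$. In that case both spans have dimension $\sum(\dim X_i)^2$, by Burnside's theorem. Hence $\theta$ drops at each of the $t$ steps. ∎

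**Lemma 2.** *If (3) holds with $m\ge2n-1$, then the $g_j$ generate a compact group $\Gamma$ that preserves $W$. For a suitable scalar product, the groups $G_j$ generated by $g_0,\dots,g_{j-1}$ form an orthogonal $\alpha$-chain in $\Gamma$.*

**Proof.** Let $\mu$ be least with $W+AW+\dots+A^{\mu-1}W=X$, and put $t=2n-\mu$. For $j<t$ and $i<\mu$, (3) gives $g_jA^iV=A^ig_{i+j}V=A^iV$. Thus $G_t$ preserves a compact set spanning $X$, and so it is compact. Choose a $G_t$-invariant scalar product.

The group $G_t$ also preserves the $\mu$ strictly increasing subspaces $W$, $W+AW,\dots$, so $s(G_t)\ge\mu$. By Lemma 1, for some $j<t$ the groups $G_j$ and $G_{j+1}$ span the same algebra $\mathcal A$. This algebra contains $g$ and is mapped into itself by $\alpha$. Hence it contains every $g_i$, and every $g_i$ preserves $W$.

Denote transposition by a prime. For $h\in G_j$ both $h$ and $\alpha(h)$ are orthogonal, so $\alpha(h')=\alpha(h)'$. By linearity this identity holds throughout $\mathcal A$. Therefore $\alpha$ carries orthogonal elements of $\mathcal A$ to orthogonal ones, and $\Gamma\subset O(n)$. The subgroup $\alpha(\Gamma)$ has the same dimension and number of components as $\Gamma$, so it equals $\Gamma$.

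Finally, the orthogonality of $A^{-1}hA$ for $h\in\Gamma$ means that $h$ commutes with $AA'$. So on $\Gamma$ the map $\alpha$ is conjugation by the orthogonal factor in the polar decomposition of $A$. ∎

The next four lemmas treat Problem 2 in small dimensions. For the subgroups of $SO(3)$ and the quaternion description of $O(4)$, see ⁽⁴⁾.

**Lemma 3.** *If a normal $\alpha$-invariant subgroup $Y\subset\Gamma$ is isomorphic to a closed subgroup of a $d$-dimensional torus, then $\tau(\Gamma)\le\tau(\Gamma/Y)+d$.*

**Proof.** Put $j=\tau(\Gamma/Y)$ and $D=G_{j+1}\cap Y$, so that $G_{j+1}=G_jD$. The character group of $Y$ has $d$ generators. Hence $\alpha$ satisfies on $Y$ a monic integer polynomial of degree $d$. So $\alpha^d(D)$ lies in the group generated by $D,\dots,\alpha^{d-1}(D)$, and thus in $G_{j+d}$. It follows that $\alpha^d(G_{j+1})\subset G_{j+d}$, whence $G_{j+d+1}=G_{j+d}$. ∎

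**Lemma 4.** *If $\Gamma=SO(3)$, then $G_4$ is either $\Gamma$ or a maximal closed subgroup. Consequently $\tau\le5$.*

**Proof.** All automorphisms of $SO(3)$ are inner, so $G_4$ is irreducible by Lemma 1. The proper irreducible closed subgroups are the tetrahedral, octahedral and icosahedral groups, and the last two are maximal. The first has order 12, so it admits no strictly increasing sequence $G_0\subset\dots\subset G_4$. ∎

**Lemma 5.** *If the chain is orthogonal and $\mathbb R^n$ is a sum of $\Gamma$-invariant subspaces of dimension at most three, then $\tau\le2n-1$.*

**Proof.** Let there be $n_1,n_2,n_3$ real irreducible summands of dimensions $1,2,3$. Their equivalence classes are permuted by $\alpha$. For a three-dimensional summand $\rho$, put $\hat\rho=(\det\rho)\rho$, and call $\rho$ *full* if $\hat\rho(\Gamma)=SO(3)$. If it is not full, the order of $\rho(\Gamma)$ divides 48 or 120.

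Let $\pi:\Gamma\to SO(3)^q$ collect the inequivalent representations $\hat\rho$ that come from full summands. Let $\sigma$ be the given representation with each full summand replaced by its determinant. The kernels of $\pi$ and $\sigma$ are $\alpha$-invariant and meet trivially. Put $G=G_{2n-1}$.

In $\sigma(\Gamma)$ consider the elements that rotate the two-dimensional summands and act trivially on the others. They form a normal $\alpha$-invariant subgroup lying in an $n_2$-dimensional torus. Its index has at most $n_1+n_2+5n_3$ prime factors. Since $n_1+2n_2+5n_3\le2n-1$, Lemma 3 gives $\sigma(G)=\sigma(\Gamma)$.

Each component $\hat\rho$ of $\pi$ is equivalent to $\hat\rho\circ\alpha^K$ for some $1\le K\le q\le n/3$. As $5K\le2n-1$, Lemma 4 gives $\hat\rho(G)=SO(3)$. The representation $\pi$ has dimension $3q\le n$ and is equivalent to $\pi\circ\alpha$. By Lemma 1 its components remain inequivalent on $G$. Goursat's lemma now gives $\pi(G)=SO(3)^q$.

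The commutator subgroup of the identity component of $G$ is mapped onto $SO(3)^q$ by $\pi$, and it is killed by $\sigma$. Hence $G\supset\ker\sigma$, and $G=\Gamma$. ∎

**Lemma 6.** *In an orthogonal chain with $\Gamma\subset O(4)$ irreducible over $\mathbb R$, the groups $G_9$ and $\Gamma$ have the same orbits.*

**Proof.** Identify $\mathbb R^4$ with the quaternions. Each rotation has the form $x\mapsto a_1x\bar a_2$, with unit quaternions $a_1,a_2$ determined up to a common sign. The two factors give homomorphisms $\lambda_1,\lambda_2:SO(4)\to SO(3)$. Conjugation by an orthogonal matrix preserves or interchanges the factors according to its determinant. Write $G^+=G\cap SO(4)$ and $L_i=\lambda_i(\Gamma^+)$.

*Case 1: both $L_i$ are proper subgroups of $SO(3)$.* If the order of $L_i$ divides 24 or 60, put $Z_i=\{I\}$. Otherwise $L_i$ has a unique principal axis, and we let $Z_i$ be its subgroup of rotations about that axis, of index at most two. The group

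$$Y=\{h\in\Gamma^+:\ \lambda_1(h)\in Z_1,\ \lambda_2(h)\in Z_2\}$$

is normal, is $\alpha$-invariant, and lies in a two-dimensional torus. If some $Z_i$ is nontrivial, $|\Gamma/Y|$ has at most $1+4+1$ prime factors, and $\tau\le8$ by Lemma 3.

Otherwise $Y\subset\{\pm I\}$, and $|\Gamma/Y|$ has at most nine prime factors, so $G_9Y=\Gamma$. If it has at most eight, Lemma 3 gives $\tau\le9$. If it has nine, then $\Gamma^+/Y=L_1\times L_2$ with $|L_1|$ even. Then $G_9$ contains a map $x\mapsto ax$ with $a^2=-1$. So $-I\in G_9$, and again $G_9=\Gamma$.

*Case 2: one of the $L_i$, say $L_1$, is $SO(3)$.* We first show that some $\lambda_i(G_9^+)$ equals $SO(3)$. If $\Gamma\not\subset SO(4)$, then $G_1$ contains an element $h$ of determinant $-1$. Replacing $\alpha$ by $y\mapsto\alpha(hyh^{-1})$ changes none of the $G_j$. We may therefore assume either that $\alpha$ preserves the factors, or that it interchanges them and $\Gamma\subset SO(4)$.

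Suppose that $\alpha$ preserves the factors. For $j\ge2$ the group $G_{j+1}^+$ is generated by $G_j^+$ and $\alpha(G_j^+)$. This is clear if $\Gamma\subset SO(4)$. Otherwise it holds because $G_j$ and $\alpha(G_j)$ share the element $\alpha(h)$, which normalizes both of these subgroups and whose square lies in them. Thus $G_2^+,G_3^+,\dots$ is an $\alpha$-chain in $\Gamma^+$ with first term $G_2^+$. Lemma 4 gives $\lambda_1(G_6^+)=SO(3)$.

Suppose that $\alpha$ interchanges the factors and $\Gamma\subset SO(4)$. Let $L[p,q]$ be generated by the groups $\lambda_1(\alpha^i(G_1))$, $p\le i\le q$. Then $\lambda_1(G_9)=L[0,8]$, and $\lambda_2(G_9)$ is conjugate to $L[1,9]$. Apply Lemma 4 to the $\alpha^2$-chains with first terms $L[0,1]$ and $L[1,2]$. It shows that $L[0,9]=SO(3)$, and that $L[1,8]$ is either maximal or all of $SO(3)$. If $L[0,8]$ and $L[1,9]$ were both proper, both would equal $L[1,8]$. So would $L[0,9]$, a contradiction.

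The Lie algebra of $G_9$ therefore projects onto one of the two ideals of $\mathfrak{so}(4)$. Hence it either contains that ideal or is the graph of an isomorphism between the two. In the latter case the fixed vectors of the identity component of $G_9$ form a line, which is $G_9$-invariant. This is impossible, since $G_9$ is irreducible by Lemma 1. In the former case $G_9$ is transitive on every sphere about the origin, and so is $\Gamma$. ∎

We now prove Theorem 1.

**Necessity.** For $n=1$, the matrices $A=1$, $\tilde A=2$ with $V=[-1,1]$ give $M\ge2$. For $n\ge2$, let $b_k=A^kb_0$, where $b_0,\dots,b_{n-1}$ is a basis and $b_n=b_0+b_1$. Take $V=[-b_0,b_0]$, and let $g$ fix $b_0,\dots,b_{n-2}$ and reverse $b_{n-1}$. Since $b_{n+i}=b_i+b_{i+1}$, we have $gb_k=\pm b_k$ for $k\le2n-3$. This fails for $b_{2n-2}=b_{n-2}+b_{n-1}$. So (3) holds for $m=2n-2$ but not for $m=2n-1$, and $M(n,1)\ge2n$.

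For four inputs we use the binary octahedral group. It consists of the 48 unit quaternions

$$\pm e,\qquad (\pm e\pm f)/\sqrt2,\qquad (\pm1\pm\mathbf i\pm\mathbf j\pm\mathbf k)/2,$$

where $e\ne f$ run through $1,\mathbf i,\mathbf j,\mathbf k$. Let $P$ be its convex hull. The assignment

$$\mathbf i\mapsto\mathbf j,\qquad \mathbf j\mapsto(\mathbf i+\mathbf k)/\sqrt2,\qquad \mathbf k\mapsto(\mathbf i-\mathbf k)/\sqrt2$$

defines an automorphism of the quaternions, so it has the form $v\mapsto qv\bar q$ with $|q|=1$. It sends each of the following quaternions to the next:

$$v_0=\frac{\mathbf j+\mathbf k}{\sqrt2},\quad v_1=\mathbf i,\quad v_2=\mathbf j,\quad v_3=\frac{\mathbf i+\mathbf k}{\sqrt2},\quad v_4=\frac{\mathbf j}{\sqrt2}+\frac{\mathbf i-\mathbf k}{2}.$$

The first four belong to the group, and $v_4$ does not. Put $Jx=q\bar x$, $h_0x=v_0x$ and $h_i=J^ih_0J^{-i}$. Conjugation by $J$ turns the map $x\mapsto ax\bar b$ into $x\mapsto(qb\bar q)x\bar a$. Hence

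$$h_{2i}x=v_ix,\qquad h_{2i+1}x=x\bar v_i.$$

Thus $h_0,\dots,h_7$ preserve $P$, whereas $h_8$ carries the vertex $1$ to $v_4\notin P$.

Let $K=\lfloor n/4\rfloor\ge1$. On $K$ quaternion coordinates define

$$A^{-1}(x_1,\dots,x_K)=(Jx_K,x_1,\dots,x_{K-1}),\qquad g(x_1,\dots,x_K)=(h_0x_1,x_2,\dots,x_K),$$

and let both maps be the identity on the remaining $n-4K$ real coordinates. Let $V$ be the copy of $P$ in the coordinate $x_K$. For $0\le p<K$, the map $g_{iK+p}$ acts as $h_i$ on $x_{p+1}$ and trivially elsewhere. The first $j$ with $g_jV\ne V$ is therefore $9K-1$. The two processes have the same $R_1,\dots,R_{9K}$ and different $R_{9K+1}$.

**Sufficiency.** Let (3) hold with $m=M-1$, where $M$ is the value stated in the theorem. Lemma 2 applies, $G_m$ preserves $V$, and we must show that $\Gamma$ does. Let $\rho$ be the representation of $\Gamma$ on $W$. Since $hA^j=A^j\alpha^j(h)$, each $A^jW$ is $\Gamma$-invariant and carries the representation $\rho\circ\alpha^j$.

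If $W$ is a sum of invariant subspaces of dimension at most three, then so is $X$, and Lemma 5 gives $G_m=\Gamma$. This settles $r\le3$.

It remains to treat an irreducible $\rho$ of dimension four. Let $K\ge1$ be least with $\rho\circ\alpha^K$ equivalent to $\rho$. The representations $\rho,\dots,\rho\circ\alpha^{K-1}$ are inequivalent and all occur in $X$. Hence $4K\le n$ and $9K\le m$. Equivalent orthogonal representations are orthogonally equivalent, so the groups $\rho(G_{Kj})$ form an orthogonal chain. By Lemma 6, $G_{9K}$ and $\Gamma$ have the same orbits in $W$. The set $V$ is a union of such orbits. ∎

**Proof of Theorem 2.** Take $m=2n-1$ and apply Lemma 2.

Under condition 1, consider the subspaces $\{x:\limsup|A^kx|^{1/k}\le a\}$. They are the sums of the generalized eigenspaces with eigenvalues of modulus at most $a$. They are $\Gamma$-invariant, because $|A^khx|=|\alpha^{-k}(h)A^kx|=|A^kx|$ for $h\in\Gamma$. Their dimensions increase by at most three at a time. Taking orthogonal complements, we may apply Lemma 5.

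Under condition 2, $V=\{x\in W:(Qx,x)\le1\}$ with $Q$ positive definite on $W$. An element of $\Gamma$ preserves $V$ exactly when its restriction to $W$ commutes with $Q$. This condition is linear, so by Lemma 1 it passes from $G_m$ to $\Gamma$.

Under condition 3, $W$ is a sum of $G_m$-invariant subspaces of dimension at most three. By Lemma 1 they are $\Gamma$-invariant, and we conclude as in Theorem 1. ∎

The single-input example above satisfies all three conditions. For the first, note that the roots of $z^n-z-1$ are simple, and that those of modulus $a$ lie on both circles $|z|=a$ and $|z+1|=a^n$. So $2n$ cannot be lowered in any part of Theorem 2. The quaternion example with $n=4$ shows that "four" cannot be replaced by "five" in condition 1.

We turn to an arbitrary number of inputs. Call a unitary matrix $h$ *small* if $\|h-I\|<1/2$ in the operator norm. For a compact group $H\subset U(n)$, let $S(H)$ be the open normal subgroup generated by its small elements. Representatives of different cosets are at least $1/2$ apart. Comparing the volumes of balls of radii $1/4$ and $5/4$ gives

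$$|H/S(H)|\le5^{2n^2}. \tag{4}$$

We use three published results.

* A strictly increasing sequence of closed connected subgroups of $SU(n)$ has at most $2n-2$ inclusions (⁽⁵⁾, Theorem 1).
* The symmetric group satisfies $\ell(\mathrm{Sym}(k))\le2k$ ⁽⁶⁾.
* Let $n$ be sufficiently large, let $H\subset U(n)$ be a finite primitive group, and let $Z$ be its subgroup of scalars. Then either $|H/Z|<e^{n/\log n}$, or $H$ has a normal subgroup isomorphic to $\mathrm{Alt}(k)$ with $k\ge c_0n/\log^4n$, where $c_0>0$ is absolute (⁽⁷⁾, Proposition 4.2, building on work of Collins).

Here "primitive" means that $H$ permutes the summands of no nontrivial direct decomposition of $\mathbb C^n$. The third result depends on the classification of finite simple groups.

**Lemma 7.** *If $H\subset U(n)$ is compact and its identity component $T$ is a torus, then $S(H)$ is abelian and $\ell(H/S(H))=O(n)$, with an absolute constant.*

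**Proof.** For the first assertion we follow the Frobenius–Bieberbach proof of Jordan's theorem (compare ⁽⁸⁾). A small $a\in H$ acts on $T$ by an integer matrix of finite order. The eigenvalues $\zeta$ of this matrix are ratios of eigenvalues of $a$, so $|\zeta-1|<1$. A root of unity other than 1 has an algebraic conjugate violating this inequality. Hence $T$ is central in $S(H)$, and by Schur's theorem the commutator subgroup of $S(H)$ is finite.

For small $a,b_0\in H$, put $b_{k+1}=ab_ka^{-1}b_k^{-1}$. Then $\|b_{k+1}-I\|\le2\|a-I\|\,\|b_k-I\|$. So the $b_k$ are small and tend to $I$, and therefore eventually equal $I$. If $b_{k+2}=I$, then $a$ commutes with $b_kab_k^{-1}$. For each eigenspace $E$ of $a$, the space $b_kE$ is then the sum of its intersections with the eigenspaces of $a$. A small matrix cannot carry a nonzero vector to an orthogonal one, so $b_kE=E$, and $b_{k+1}=I$. By descent $b_1=I$, so $S(H)$ is abelian.

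For the second assertion we may assume $H$ finite. Indeed, a compact Lie group has a finite subgroup $F$ meeting every component, and $H/S(H)$ is a quotient of $F/S(F)$.

Suppose first that $H$ is primitive, so that its abelian normal subgroups are scalar. We claim that $\ell(H/Z)=O(n)$. For bounded $n$ this follows from (4), and it is clear if $|H/Z|<e^{n/\log n}$. In the remaining case, by Clifford's theorem, $\mathbb C^n$ is a sum of $p$ copies of one nontrivial irreducible representation of the normal subgroup $\mathrm{Alt}(k)$. Its degree is at least $k-1$, so $k\le n+1$ and $p=O(\log^4n)$. The centralizer $C$ of $\mathrm{Alt}(k)$ in $H$ embeds isometrically in $U(p)$. The group $S(C)$ is abelian and normal in $H$, hence scalar, and so $|C/Z|\le5^{2p^2}$. Since $H/C$ embeds in $\mathrm{Sym}(k)$, the claim follows.

In general, choose a decomposition $\mathbb C^n=X_1\oplus\dots\oplus X_k$ permuted by $H$, with $k$ maximal. The stabilizer of each $X_i$ acts primitively on it. Let $D$ be the normal subgroup of elements that are scalar on every $X_i$. Then

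$$\ell(H/D)\le2k+\sum_iO(\dim X_i)=O(n).$$

Diagonalize $D$ and divide the unit circle into 13 equal arcs. Two elements whose corresponding entries lie in the same arcs have a small quotient. Hence $D\cap S(H)$ has index at most $13^n$ in $D$, and the bound follows. ∎

**Proof of Theorem 3.** The lower bound is contained in Theorem 1. For the upper bound, let $G\subset O(n)$ be any closed subgroup, let $\alpha$ be conjugation by an orthogonal matrix, and put

$$H_j=\{h:\ h,\alpha(h),\dots,\alpha^{j-1}(h)\in G\}.$$

If $H_j=H_{j+1}$, then $\alpha(H_j)\subset H_j$ and the sequence is constant from there on. We show that this happens for some $j=O(n)$. That suffices: in the situation of Lemma 2, take $G=G_m$ with $m$ above this bound. Then $g\in H_m$ and $\alpha(H_m)\subset H_m$, so every $g_i$ lies in $G_m$ and preserves $V$.

The identity components of the $H_j$ likewise decrease strictly until they become $\alpha$-invariant. By ⁽⁵⁾ this has happened by $j=2n-1$. Replacing $G$ by $H_{2n-1}$ merely shifts the sequence, so we may assume that the identity component $Y$ of $G$ is $\alpha$-invariant.

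Let $T$ be a maximal torus of $Y$. Composing $\alpha$ with conjugation by an element of $Y$ changes no $H_j$, so we may arrange that $\alpha(T)=T$. Let $N(T)$ be the normalizer of $T$ in $O(n)$. By the conjugacy of maximal tori, $H_j=Y\cdot(H_j\cap N(T))$. We may therefore replace $G$ by $G\cap N(T)$, whose identity component is $T$.

By Lemma 7 the group $B=S(G)$ is abelian, so it embeds in an $n$-dimensional torus. Put

$$C=\{h:\ \alpha^i(h)\in B\ \text{ for all } i\ge0\}.$$

Since $C\supset T$, the group $B/C$ is finite abelian with at most $n$ generators. We claim that

$$h,\alpha(h),\dots,\alpha^n(h)\in B\quad\Longrightarrow\quad h\in C. \tag{5}$$

If not, replace $h$ by a power having prime order $p$ modulo $C$. The classes of the $n+1$ elements in (5) then lie in a vector space of dimension at most $n$ over $\mathbb F_p$. So one of these elements belongs to the group generated by $C$ and its predecessors. That group contains $h$, lies in $B$, and is mapped into itself by $\alpha$. Hence $h\in C$, a contradiction.

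The map $\alpha$ preserves smallness, so (5) gives $S(H_{n+1})\subset C$. Since $C\subset H_j$ for every $j$, all the later groups $H_j$ lie between $S(H_{n+1})$ and $H_{n+1}$. By Lemma 7 only $O(n)$ further strict inclusions are possible. ∎

Theorem 1 also settles the identification question left open in ⁽²⁾. Let $x(0)=0$ and $\varphi(U)=[-b,b]$, and let $b,Ab,\dots,A^{n-1}b$ be independent. Let $\sum a_iz^i$ be the characteristic polynomial of $A$, and put $d=\gcd\{i:a_i\ne0\}$.

**Corollary.** *Exactly $2^d$ nonsingular matrices give the same $R_1,\dots,R_{2n}$ as $A$. In particular, these sets determine $A$ up to sign if and only if $d=1$.*

**Proof.** By Theorem 1, the matrix $Ag$ has this property exactly when $gA^kb=\varepsilon_kA^kb$ with $\varepsilon_k=\pm1$ for all $k\ge0$. Up to a factor, the only linear relation among $A^kb,\dots,A^{k+n}b$ is $\sum a_iA^{k+i}b=0$, and $a_0\ne0$. Applying $g$ gives $\varepsilon_{k+i}=\varepsilon_k$ whenever $a_i\ne0$, so the signs have period $d$. Conversely, $A^kb$ is a combination of the basis vectors $A^ib$ with $i\equiv k\pmod d$. Hence every sign sequence of period $d$ defines such a $g$. ∎

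This gives, in every dimension, the generic uniqueness up to sign anticipated in ⁽²⁾. The particular hypothesis proposed there in Conjecture 1, that $A^2$ have distinct eigenvalues, is not sufficient: the cyclic shift in $\mathbb R^3$, with $b$ a coordinate vector, satisfies it and has $d=3$.

Thus the optimal values of all convex terminal problems over $O(n)$ initial horizons determine those over every horizon. The classical number $2n$ is correct for up to three inputs and first fails at $M(4,4)=10$. For five or more inputs we have proved only that $M(n,4)\le M(n,r)\le cn$, and the exact value remains open.
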